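\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,natbib,enumitem,hyperref}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbf{E}}
\renewcommand{\Pr}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\h}{\mathsf{h}}
\newcommand{\dx}{d_{\mathsf{X}}}
\newcommand{\dy}{d_{\mathsf{Y}}}
\newcommand{\edim}{\mathsf{edim}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\VEC}{\mathsf{vec}}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]

\title{An elementary proof of the noise level bound\\ for linear regression with dependent data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the excess risk bound of Ziemann, Tu, Pappas and Matni for misspecified least squares with $\beta$-mixing data. A single Gaussian change of variables controls both the noise and the empirical covariance. No concentration inequality or empirical process theory is used. The proof has explicit constants and removes the two balance conditions on the blocks. We also show by counterexample that the printed hypotheses of the theorem need three corrections. The statement we prove incorporates them.
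\end{abstract}

\section{Introduction}

Blocking is the usual way to analyze ordinary least squares (OLS) on dependent data, and it usually multiplies the error bound by the block length. \citet{ziemann2023} showed that this loss can be avoided, even for misspecified models with few moments. After a burn-in, their bound depends on the data only through the covariance of block sums of the noise.

Their proof has two halves, and both rest on Talagrand's concentration inequality. The noise is handled by the Banach space Fuk--Nagaev inequality of \citet{einmahl2008}, which is derived from it. The empirical covariance is handled by truncation, symmetrization, vector contraction \citep{maurer2016} and the version of Talagrand's inequality due to \citet{klein2005}. We show that the inequalities of Jensen, Markov and Cauchy--Schwarz suffice for both halves.

\subsection{Contributions}

Our starting point is familiar from PAC-Bayesian analysis. Let $g$ be a standard Gaussian vector. Shifting $g$ by a vector $u$ and applying Jensen's inequality gives
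\begin{equation}\label{eq:shift}
\E_g e^{F(g)}=\E_g e^{F(u+g)-\langle u,g\rangle-\|u\|^2/2}
\geq \exp\left(\E_gF(u+g)-\|u\|^2/2\right)
\end{equation}
whenever $F(u+g)$ is integrable. The left side does not involve $u$. Thus, when $F$ depends on the data, one application of Markov's inequality controls every direction at once. We take $F$ to be a sum of test functions, one per block. The simplification comes from two choices of test function.

First, for a rescaled block $\xi$ of noise we use $\theta\mapsto\langle\theta,\xi\rangle$ if $\xi$ is small, and a \emph{constant} if it is large. Large blocks are so rare that together they add at most $1$ to the exponent. There is no truncated sum to recenter and no remainder sum to estimate.

Second, for a rescaled block $A$ of the empirical covariance we use
\[
\theta\mapsto\log\frac{1+\tr A}{1+\theta^\T A\theta}.
\]
Gaussian smoothing adds $\tr A$ to the quadratic form, and the numerator cancels this term. As a result, $A$ needs no truncation and its trace needs no deviation bound.

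\paragraph{Informal version of Theorem~\ref{thm:main}.}
\textit{Let $\Sigma$ be the normalized covariance of the block sums of the noise. Once the blocks are numerous enough and long enough, with probability at least $1-\delta$,}
\[
\mathrm{Excess\ Risk}\,(\mathrm{OLS})\lesssim\frac{\tr\Sigma+\|\Sigma\|_{\mathsf{op}}\log(1/\delta)}{n}.
\]

\paragraph{Scope.}
We keep the generality of the original: nonstationary data, vector targets, unequal blocks, finitely many moments and no realizability. Read literally, however, Theorem~3.1 of \citet{ziemann2023} is false. One burn-in condition omits a factor, another is misnormalized for very unequal blocks, and the mixing coefficient is defined too weakly. In each case we use the hypothesis that the original argument itself requires, and we prove that the printed one is insufficient.

\paragraph{Outline.}
Section~\ref{sec:prelim} sets up the problem. Section~\ref{sec:main} states the theorem and relates it to earlier work. Section~\ref{sec:overview} presents its three ingredients, and Section~\ref{sec:summary} concludes. The complete proof is in Appendices~\ref{app:lemma}--\ref{app:finish}, and the counterexamples are in Appendix~\ref{app:counter}.

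\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation.}
We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\mathsf{op}}$ for the Euclidean, Frobenius and operator norms, and $\VEC$ for vectorization. The effective dimension of a nonzero matrix $M\succeq0$ is $\edim(M)\triangleq\tr M/\|M\|_{\mathsf{op}}\geq1$. The symbols $\E$ and $\Pr$ refer to the data, while $\E_g$ integrates only over an independent standard Gaussian vector $g$. Total variation is $\|\mathsf P-\mathsf Q\|_{\mathsf{TV}}\triangleq\sup_B|\mathsf P(B)-\mathsf Q(B)|$.

\paragraph{Problem Formulation.}
The data are square integrable pairs $Z_i=(X_i,Y_i)\in\R^{\dx}\times\R^{\dy}$, indexed by $i\in[n]=\{1,\dots,n\}$. Assume that $\Sigma_X\triangleq\frac1n\sum_i\E X_iX_i^\T$ is invertible. Let $M_\star$ minimize the risk $\frac1n\sum_i\E\|Y_i-MX_i\|^2$. The excess risk of $M$ is then $\|(M-M_\star)\Sigma_X^{1/2}\|_F^2$. The OLS estimator is $\widehat M\triangleq(\sum_iY_iX_i^\T)(\sum_iX_iX_i^\T)^{-1}$.

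\paragraph{The Noise Term.}
Put $\tilde X_i\triangleq\Sigma_X^{-1/2}X_i$ and $V_i\triangleq(Y_i-M_\star X_i)\tilde X_i^\T$. Whenever $\widehat M$ is defined,
\begin{equation}\label{eq:error}
(\widehat M-M_\star)\Sigma_X^{1/2}=S_n\tilde\Sigma_n^{-1},
\qquad S_n\triangleq\frac1n\sum_{i=1}^nV_i,
\qquad\tilde\Sigma_n\triangleq\frac1n\sum_{i=1}^n\tilde X_i\tilde X_i^\T.
\end{equation}
Here $\E\tilde\Sigma_n=I$, and $\E S_n=0$ by the normal equations for $M_\star$.

\paragraph{$\beta$-mixing and Blocks.}
We use the standard mixing coefficients, which compare the past with the entire future after a gap.

\begin{definition}\label{def:beta}
For $1\leq k<n$, set
$\beta(k)\triangleq\max_{1\leq r\leq n-k}\|\mathsf P_{(Z_{1:r},Z_{r+k:n})}-\mathsf P_{Z_{1:r}}\otimes\mathsf P_{Z_{r+k:n}}\|_{\mathsf{TV}}$.
\end{definition}

Throughout, $a_1,\dots,a_{2m}$ is a partition of $[n]$ into nonempty consecutive intervals, and $s\in[2,\infty)$. Define
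\begin{gather*}
\tau\triangleq\max_j|a_j|,\qquad
\bar\beta\triangleq\sum_{j=2}^{2m-1}\beta(|a_j|),\qquad
U_j\triangleq\VEC\sum_{i\in a_j}(V_i-\E V_i),\\
\Sigma\triangleq\frac1n\sum_{j=1}^{2m}\E U_jU_j^\T,\qquad
\sigma^2\triangleq\|\Sigma\|_{\mathsf{op}},\qquad
\mu_s\triangleq\sum_{j=1}^{2m}\E\|U_j\|^s.
\end{gather*}
We assume $0<\mu_s<\infty$. The $U_j$ are centered, and $\sum_jU_j=n\VEC S_n$.

\section{Main Result}\label{sec:main}

The following is Theorem~3.1 of \citet{ziemann2023}, with the changes listed after it.

\begin{theorem}\label{thm:main}
Let $\delta\in(0,1)$, and suppose that for some $\h>0$,
\begin{equation}\label{eq:fourth}
\frac1n\sum_{i=1}^n\E\langle v,X_i\rangle^4\leq\h^2\qquad\text{whenever }v^\T\Sigma_Xv=1.
\end{equation}
With probability at least $1-\delta$, the estimator $\widehat M$ is well defined and
\begin{equation}\label{eq:main}
\|(\widehat M-M_\star)\Sigma_X^{1/2}\|_F^2\leq\frac{432\,\sigma^2\left(\edim(\Sigma)+\log(1/\delta)\right)}{n},
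\end{equation}
provided that
\begin{align}
\frac n\tau&\geq980\,\h^2\left(\dx+\log(1/\delta)\right),\label{eq:b1}\\
\left(\frac n\tau\right)^{1-2/s}&\geq7s^2\,
\frac{\left(\frac\tau n\sum_{j=1}^{2m}\E\|U_j/\sqrt\tau\|^s\right)^{2/s}}{\edim(\Sigma)\,\sigma^2\,\delta^{2/s}},\label{eq:b2}\\
\bar\beta&\leq\delta/7.\label{eq:b3}
\end{align}
\end{theorem}

Several hypotheses are weaker than the original ones. The odd and even blocks need not be comparable in length or in covariance, so condition (3.4) of that paper is dropped. Any $s\geq2$ is allowed. Also, \eqref{eq:fourth} is only the average over $i$ of the original assumption $\E\langle v,X_i\rangle^4\leq\h^2\E\langle v,X_i\rangle^2$.

The three corrections are as follows. Appendix~\ref{app:counter} shows that undoing any one of them makes the theorem false, whatever the universal constants.
\begin{itemize}[leftmargin=*]
\item The printed form of \eqref{eq:b1} has $\dx+\h^2\log(1/\delta)$ on the right. The original proof truncates at a level of order $\h$, and its last step then requires $n/\tau\gtrsim\h^2\dx$. The two forms agree up to constants when $\h$ is bounded.
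\item The printed form of \eqref{eq:b2} has $1/m$ in place of $\tau/n$. Ours is the normalization that Theorem~4.2 of that paper yields. The two agree up to constants when the longest block is comparable to the average block, and in particular for equal blocks.
\item The printed mixing coefficient has the single observation $Z_{r+k}$ in place of $Z_{r+k:n}$. The blocking lemma of \citet{yu1994}, which the original proof invokes, needs the standard coefficient. The two coincide for Markov chains.
\end{itemize}

\citet{ziemann2023} also remark that a longer burn-in brings the coefficient of $\edim(\Sigma)$ close to $2$. Our argument gives this too (Appendix~\ref{app:constant}). Their stationary corollary takes the following form.

\begin{corollary}\label{cor:stationary}
Suppose that the data are stationary, $\dy=1$, and all blocks have length $\tau$. Assume \eqref{eq:fourth}, \eqref{eq:b1}, and
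\[
\left(\frac n\tau\right)^{1-2/s}\geq7s^2\frac{\left(\E\|U_1/\sqrt{\tau\dx}\|^s\right)^{2/s}}{\sigma^2\delta^{2/s}},
\qquad\frac n\tau\beta(\tau)\leq\frac\delta7.
\]
Then the excess risk of $\widehat M$ is at most $432\,\sigma^2(\dx+\log(1/\delta))/n$ with probability at least $1-\delta$.
\end{corollary}

\subsection{Comparison to Related Work}

We retain the overall plan of \citet{ziemann2023}, which they credit to \citet{oliveira2016}: bound the two factors in \eqref{eq:error} separately. We also retain the blocking method of \citet{bernstein1927} and \citet{yu1994}. What changes is the proof of each bound.

Gaussian smoothing is a standard PAC-Bayesian device, used for least squares by \citet{audibert2011}. Our Lemma~\ref{lem:smooth} is a blocked version of the inequalities in \citet[Proposition~3.1 of the arXiv version]{oliveira2016} and \citet[Lemma~2.2]{catoni2018}. These two papers are also the closest precedents for its applications.

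\citet{oliveira2016} proves the iid case of our lower tail bound, with the same constant $7$, by smoothing. He truncates the matrices according to their trace, bounds the resulting bias, and controls the sum of the traces by Bennett's inequality. Our test function removes these three steps. Logarithmic test functions themselves are familiar from \citet{catoni2012}.

\citet{catoni2018} analyze a mean estimator that shrinks long vectors. Our treatment of small blocks follows their computation, in which a linear test function is used and the Gaussian is integrated first. OLS involves the unmodified sum, so large blocks must be paid for as well. The use of two thresholds for this purpose goes back to the scalar argument of \citet{fuk1971}. Here it is implemented by the constant branch of the test function.

\paragraph{Further Related Work.}
\citet{ziemann2024} treat more general hypothesis classes by generic chaining. They assume stationarity and sub-Gaussian type tails, so their result does not contain Theorem~\ref{thm:main}. The Fuk--Nagaev inequality of \citet{mollenhauer2025} avoids Talagrand's inequality, but it would give $\tr\Sigma\cdot\log(1/\delta)$ where \eqref{eq:main} has $\tr\Sigma+\sigma^2\log(1/\delta)$. For independent matrices, \citet{zhivotovskiy2021} obtains a dimension-free lower tail bound by the PAC-Bayesian method, and \citet{tropp2025} derives Oliveira's bound from a Gaussian comparison theorem. \citet{nakakita2022} apply the PAC-Bayesian method to sums of dependent matrices.

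\section{Proof Overview}\label{sec:overview}

By \eqref{eq:error}, we need an upper bound on $\|S_n\|_F$ and a lower bound on $\lambda_{\min}(\tilde\Sigma_n)$. Both follow from one lemma.

\subsection{Blocking and Smoothing}

The lemma combines \eqref{eq:shift} with blocking. It is the only step that uses mixing or distinguishes odd blocks from even ones.

\begin{lemma}\label{lem:smooth}
For $j\in[2m]$, let $f_j(\theta)$ be a real measurable function of $\theta\in\R^d$ and the block $Z_{a_j}$. Suppose that $\E_g|f_j(u+g)|$ and $\E\E_ge^{f_j(u+g)}$ are finite for every $u$. For any $L>0$, with probability at least $1-2e^{-L}-\bar\beta$, all $u\in\R^d$ satisfy
\begin{equation}\label{eq:smooth}
\sum_{j=1}^{2m}\E_gf_j(u+g)\leq\sum_{j=1}^{2m}\left(\E\E_ge^{f_j(u+g)}-1\right)+\|u\|^2+2L.
\end{equation}
\end{lemma}

Both sums in \eqref{eq:smooth} run over all the blocks, which is why no balance conditions arise.

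\subsection{Dependent Random Walks}

The first test function gives a Fuk--Nagaev inequality in which $L$ multiplies $\sigma^2$ but not $\tr\Sigma$.

\begin{theorem}\label{thm:noise}
Let $L\geq1$, and let $t$ satisfy $t^2\geq n(\tr\Sigma+\sigma^2L)$ and $t\geq s(e^L\mu_s)^{1/s}$. With probability at least $1-3e^{-L}-\bar\beta$,
\[
\|S_n\|_F\leq6t/n.
\]
\end{theorem}

\subsection{The Lower Tail of the Empirical Covariance}

The second test function gives the following bound. The block length enters as a factor here, but this affects only the burn-in.

\begin{theorem}\label{thm:lower}
Assume \eqref{eq:fourth} and let $L\geq1$. With probability at least $1-2e^{-L}-\bar\beta$,
\[
\lambda_{\min}(\tilde\Sigma_n)\geq1-7\h\sqrt{\tau(\dx+2L)/n}.
\]
\end{theorem}

\section{Summary}\label{sec:summary}

The noise and the empirical covariance of OLS are governed by the same inequality \eqref{eq:smooth}. Heavy tails are absorbed by the choice of test function: a constant for large noise blocks, and a normalized logarithm for covariance blocks. Dependence enters once, through total variation.

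\appendix

\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:smooth}}\label{app:lemma}

By Definition~\ref{def:beta}, replacing the last entry of $(\dots,Z_{a_{j-3}},Z_{a_{j-1}},Z_{a_{j+1}})$ by an independent copy changes the joint law by at most $\beta(|a_j|)$ in total variation. Detach the blocks of each parity in this way, from last to first. The distances of the odd blocks and of the even blocks from their respective product laws then sum to at most $\bar\beta$.

Let $\varphi_j(\theta)\triangleq\E e^{f_j(\theta)}$. Let $F$ be the sum of $f_j+1-\varphi_j$ over the indices $j$ of one parity. Under the product law, $e^{F(\theta)}$ has mean $\prod_j\varphi_j(\theta)e^{1-\varphi_j(\theta)}\leq1$. By Tonelli's theorem and Markov's inequality, the event $\E_ge^{F(g)}>e^L$ has probability at most $e^{-L}$ under that law.

Under the true law, therefore, $\E_ge^{F(g)}\leq e^L$ holds for both parities with probability at least $1-2e^{-L}-\bar\beta$. On this event, \eqref{eq:shift} gives $\E_gF(u+g)\leq\|u\|^2/2+L$ for all $u$. Adding the odd and even inequalities gives \eqref{eq:smooth}.\hfill$\blacksquare$

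\subsection{Proof of Theorem~\ref{thm:noise}}\label{app:noise}

Call block $j$ \emph{large} if $\|U_j\|>t/L$, and \emph{small} otherwise. Since $\mu_s\leq e^{-L}(t/s)^s$, Markov's inequality gives
\begin{equation}\label{eq:rare}
\sum_j\Pr(\|U_j\|>t/s)\leq e^{-L},\qquad
\sum_j\Pr(j\text{ large})\leq e^{-L}(L/s)^s\leq e^{-L/2}.
\end{equation}
The last step is $y\leq e^{y/2}$ with $y=L/s$. Put $\xi_j\triangleq\sqrt L\,U_j/t$ and apply Lemma~\ref{lem:smooth} to
\[
f_j(\theta)\triangleq\begin{cases}\langle\theta,\xi_j\rangle&\text{if $j$ is small},\\ L/2&\text{if $j$ is large}.\end{cases}
\]
Consider any $u$ with $\|u\|^2=L$, and write $x_j\triangleq\langle u,\xi_j\rangle$, so that $|x_j|\leq L\|U_j\|/t$.

\emph{The left side of \eqref{eq:smooth}.}
By \eqref{eq:rare}, $\max_j\|U_j\|\leq t/s$ outside an event of probability at most $e^{-L}$. In that case $x_j\leq L/s\leq L/2$. Hence $\E_gf_j(u+g)\geq x_j$ for small and large blocks alike.

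\emph{The right side of \eqref{eq:smooth}.}
On a small block, $|x_j|\leq1$ and $\|\xi_j\|\leq1$. Since $e^w\leq1+w+w^2$ for $w\leq3/2$,
\[
\E_ge^{f_j(u+g)}=e^{x_j+\|\xi_j\|^2/2}\leq1+x_j+2x_j^2+\|\xi_j\|^2.
\]
The last expression is always positive. So for every block,
\[
\E_ge^{f_j(u+g)}\leq1+x_j+2x_j^2+\|\xi_j\|^2+e^{L/2}\mathbf 1\{j\text{ large}\}.
\]
Using $\E x_j=0$ and \eqref{eq:rare}, we obtain
\[
\sum_j\left(\E\E_ge^{f_j(u+g)}-1\right)\leq\frac{nL}{t^2}\left(2\sigma^2L+\tr\Sigma\right)+1\leq2L+1.
\]

With the stated probability, \eqref{eq:smooth} therefore gives $\sum_jx_j\leq5L+1\leq6L$ for all $u$ with $\|u\|^2=L$. The supremum of $\sum_jx_j$ over these $u$ is $nL\|S_n\|_F/t$.\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:lower}}

For a constant $\kappa>0$ chosen below, put $A_j\triangleq\frac\kappa n\sum_{i\in a_j}\tilde X_i\tilde X_i^\T$ and $q_j(\theta)\triangleq\theta^\T A_j\theta$. Then $\sum_jA_j=\kappa\tilde\Sigma_n$ and $\E_gq_j(u+g)=q_j(u)+\tr A_j$. Apply Lemma~\ref{lem:smooth} to
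\[
f_j(\theta)\triangleq\log\frac{1+\tr A_j}{1+q_j(\theta)}.
\]

\emph{The left side of \eqref{eq:smooth}.}
By Jensen's inequality,
\[
\E_gf_j(u+g)\geq-\log\left(1+\frac{q_j(u)}{1+\tr A_j}\right)\geq-q_j(u).
\]

\emph{The right side of \eqref{eq:smooth}.}
We have $e^{f_j}\leq\tr A_j+(1+q_j)^{-1}\leq\tr A_j+1-q_j+q_j^2$. The trace cancels when we integrate over $g$:
\[
\E_ge^{f_j(u+g)}-1\leq-q_j(u)+\E_g\,q_j(u+g)^2.
\]
Cauchy--Schwarz within each block and \eqref{eq:fourth} give $\sum_j\E\,q_j(\theta)^2\leq\kappa^2\tau\h^2\|\theta\|^4/n$.

With the stated probability, \eqref{eq:smooth} therefore gives, for all $u$,
\[
\kappa\,u^\T(I-\tilde\Sigma_n)u\leq\frac{\kappa^2\tau\h^2}{n}\,\E_g\|u+g\|^4+\|u\|^2+2L.
\]
Restrict to $\|u\|^2=\rho\triangleq\dx+2L$. As $\rho\geq3$, we have $\E_g\|u+g\|^4=(\rho+\dx)^2+4\rho+2\dx\leq6\rho^2$. Write $\alpha\triangleq\h\sqrt{\tau\rho/n}$ and divide by $\kappa\rho$ to get
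\[
1-\lambda_{\min}(\tilde\Sigma_n)\leq6\kappa\alpha^2+2/\kappa.
\]
For $\kappa=1/(2\alpha)$ the right side is $7\alpha$.\hfill$\blacksquare$

\subsection{Finishing the proof of Theorem~\ref{thm:main}}\label{app:finish}

Set $L=\log(7/\delta)$, so that $1\leq L\leq2+\log(1/\delta)$, and set $t^2=n\sigma^2(\edim(\Sigma)+L)$. Condition \eqref{eq:b2} rearranges to
\[
n\tr\Sigma\geq7s^2(\mu_s/\delta)^{2/s},
\]
so $t$ is admissible in Theorem~\ref{thm:noise}. Condition \eqref{eq:b1} implies $n/\tau\geq196\,\h^2(\dx+2L)$, so the bound in Theorem~\ref{thm:lower} is at least $1/2$. By \eqref{eq:b3}, both conclusions hold except with probability $5e^{-L}+2\bar\beta\leq\delta$. Then \eqref{eq:error} gives
\[
\|(\widehat M-M_\star)\Sigma_X^{1/2}\|_F^2\leq4\|S_n\|_F^2\leq\frac{144\,\sigma^2(\edim(\Sigma)+L)}{n}.
\]
This implies \eqref{eq:main}, because $\edim(\Sigma)\geq1$. The same argument with $t^2=n\sigma^2(\dx+L)$ proves Corollary~\ref{cor:stationary}.\hfill$\blacksquare$

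\subsection{A remark on the leading constant}\label{app:constant}

This remark is not needed for Theorem~\ref{thm:main}. Let $\eta\in(0,1]$ and $\ell=L/\eta$. Suppose that $t^2\geq n(\tr\Sigma+\sigma^2\ell)$ and $t\geq\sqrt2\,\eta^{-2}s(e^L\mu_s)^{1/s}$. Repeat Appendix~\ref{app:noise} with $\xi_j=\sqrt{2\ell}\,U_j/t$ and $\|u\|^2=\ell$, calling $j$ large when $\sqrt\ell\,\|\xi_j\|>\eta$.

Now $\sum_j\E(\sqrt\ell\,\|\xi_j\|)^s\leq e^{-L}(\eta L/s)^s$. So, as before, $\sum_j\Pr(j\text{ large})\leq e^{-L/2}$, and all $x_j\leq L/2$ except with probability $e^{-L}$. On a small block, the inequality $e^w\leq1+w+(1+\eta)w^2/2$ for $w\leq3\eta/2$ gives
\[
e^{x_j+\|\xi_j\|^2/2}\leq1+x_j+(\tfrac12+2\eta)(x_j^2+\|\xi_j\|^2),
\]
and the right side is again always positive. Hence \eqref{eq:smooth} yields $\sqrt2\,\ell n\|S_n\|_F/t\leq(2+4\eta)\ell+1+2L\leq(2+7\eta)\ell$. With the constants in \eqref{eq:b1} and \eqref{eq:b2} enlarged in terms of $\eta$ alone, the excess risk is thus at most
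\[
(2+O(\eta))\,\frac{\sigma^2\left(\edim(\Sigma)+\eta^{-1}\log(7/\delta)\right)}{n}.
\]

\section{Why the Corrections Are Needed}\label{app:counter}

The printed theorem asserts \eqref{eq:main} with some universal constant $c_1$. In our notation, its first two burn-in conditions are
\begin{equation}\label{eq:printed}
\frac n\tau\geq c_2\left(\dx+\h^2\log(1/\delta)\right),\qquad
n\tr\Sigma\geq c_3s^2\left(\frac{n}{m\tau}\cdot\frac{\mu_s}{\delta}\right)^{2/s}.
\end{equation}
Fix any $c_1,c_2,c_3>0$. In each example below, $s=4$, $\dy=1$ and $M_\star=0$. The odd and even blocks have equal total length and equal total covariance. The $X_i$ are identically distributed, so \eqref{eq:fourth} coincides with the original moment assumption. Each example exploits only one of the three discrepancies.

\subsection{The factor $\h^2$ must multiply the dimension}

Take blocks of length one, $\delta=1/2$ and $\dx=d$. Let the data be iid with $X_i=R_iG_i$, where $G_i\sim N(0,I_d)$, $Y_i\sim N(0,1)$ and $R_i$ are independent. Let $R_i=1$ with probability $1/d$, and $R_i=\varepsilon\in(0,1)$ otherwise.

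Since $\E R_i^4\leq\E R_i^2$ and $\E R_i^2\geq1/d$, we may take $\h^2=3d$. Also $\Sigma=I_d$ and $\mu_4\leq9nd^3$. Thus \eqref{eq:printed} holds for all $d$ and $\varepsilon$ when $n=2Kd$, where $K$ is a large integer depending only on $c_2$ and $c_3$.

Fix $d\geq8K$. By Markov's inequality, with probability at least $3/4$ fewer than $d$ of the $R_i$ equal $1$. Some unit vector is then orthogonal to the corresponding $X_i$, so $\lambda_{\min}(\sum_iX_iX_i^\T)\leq\varepsilon^2\sum_i\|G_i\|^2$. Given the covariates, $\widehat M$ is a centered Gaussian vector with covariance $(\sum_iX_iX_i^\T)^{-1}$, and its excess risk is at least $\|\widehat M\|^2/d$. As $\varepsilon\to0$, the excess risk therefore exceeds any fixed number with probability at least $3/4-o(1)>\delta$. The asserted bound does not depend on $\varepsilon$.

\subsection{The normalization $1/m$ fails for unequal blocks}

Let $X_i=1$, so that $\h=1$ and $\widehat M$ is the sample mean. Take two blocks of length $\tau$ on which $Y_i=0$, followed by $N=2K\tau$ blocks of length one. On the latter, let the $Y_i$ be independent, equal to $\pm1$ with probability $p/(2N)$ each, and zero otherwise. Choose $p\in(0,1/2]$ with $c_1p(1+\log(3/p))<1$, and set $\delta=p/3$.

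Here $n\sigma^2=\mu_4=p$, $n/\tau=2K+2$ and $m=K\tau+1$. The first condition in \eqref{eq:printed} holds for large $K$. With $K$ fixed, the second holds for large $\tau$, because $n/(m\tau)\to0$. The asserted bound is smaller than $1/n^2$. Yet with probability at least $p(1-p)>\delta$ exactly one $Y_i$ is nonzero, and the excess risk then equals $1/n^2$.

\subsection{One future observation does not suffice}

Let $X_i=1$ and take blocks of equal length $\tau$. Toss a single coin that shows heads with probability $1/\tau$. On heads, draw one independent uniform sign per block and let $Y_i$ be the sign of its block. On tails, let all the $Y_i$ be independent uniform signs.

Each $Y_{r+\tau}$ is independent of $Y_{1:r}$, so the printed mixing coefficient vanishes at lag $\tau$. Moreover $\sigma^2=2-1/\tau$ and $\mu_4\leq n\tau^3$. With $\delta=1/(4\tau)$, the conditions \eqref{eq:printed} hold for large $n$, and the asserted bound is at most $2c_1(1+\log(4\tau))/n$. Fix $\tau$ so large that this is smaller than $\tau/n$. By the central limit theorem, conditionally on heads,
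\[
\liminf_{n\to\infty}\Pr\left(\widehat M^2\geq\tau/n\right)\geq\frac{\Pr(|N(0,1)|\geq1)}{\tau}>\delta.
\]

\end{document}
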